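\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,hmargin=1in,vmargin=1.3in]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Haus}{\mathcal{H}^{d-1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fb}{\overline{f}}

\title{Learning Low-Density Separators of Any Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The soft-margin algorithm returns the separator that has the fewest of $m$ unlabeled sample points within distance $\gamma$. Ben-David, Lu, P\'al and Sot\'akov\'a proved that it is consistent for homogeneous hyperplanes when $\gamma\to0$ and $\gamma=\omega(m^{-1/2})$, and asked whether nonlinear boundaries can be learned. We extend their theorem, with almost sure convergence, to every closed family of separators in which the lowest density is approached by regular surfaces. We then determine exactly which margins $\gamma\to0$ work for three basic families. In $\R^d$, consistency is equivalent to $\gamma=\omega(\ln m/m)$ for hyperplanes, to $\gamma=\omega(m^{-\alpha/(\alpha+d-1)})$ for graphs of smoothness $\alpha\ge1$, and to $\gamma=\omega(m^{-1/d})$ for balanced cuts of unrestricted shape. For each of these nonlinear families, we also show that maximizing the sample-free margin is inconsistent.
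\end{abstract}

\section{Introduction}

Many methods for clustering and semi-supervised learning look for a boundary that stays away from the data. They rely on the belief that a boundary with few sample points near it also has low density under the distribution that generated the sample. The more flexible the boundary, the less obvious this is, since a flexible boundary can bend around individual points.

We study this issue through the following task: \emph{given a family of separating surfaces and an i.i.d.\ sample from an unknown continuous density, find the surface in the family over which the density has the smallest integral.}

Ben-David, Lu, P\'al and Sot\'akov\'a \cite{BLPS} introduced the task for hyperplanes through the origin. Their \emph{soft-margin} algorithm minimizes the number of sample points within distance $\gamma$ of the hyperplane. Their main theorem says that it is consistent if $\gamma\to0$ and $\gamma=\omega(m^{-1/2})$, where $m$ is the sample size. They left open the case of richer families of boundaries. Later work on hyperplanes gave practical algorithms based on kernel estimates \cite{PHT,Hof}, and hardness results for margin maximization \cite{KLLSW}.

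Nonlinear boundaries have mostly been studied through cuts in neighbourhood graphs. Narayanan, Belkin and Niyogi \cite{NBN} found the limit of the cut induced by a fixed boundary. Garc\'ia Trillos et al.\ \cite{GSBLB} and M\"uller and Penrose \cite{MP} proved that optimal balanced cuts converge. Their limit minimizes the integral of the \emph{squared} density, the density must be bounded away from zero, and the neighbourhood radius must be $\omega((\ln m/m)^{1/d})$. Closer to the soft-margin objective, Chambolle, Lisini and Lussardi \cite{CLL} and Bungert and Stinson \cite{BS} showed that the normalized mass of a thin strip around a boundary $\Gamma$-converges to a surface integral. The latter paper allows nonuniform densities, again bounded away from zero. It also treats a discrete version by the transport method of \cite{GS}, a method that works above the scale $(\ln m/m)^{1/d}$.

We prove a consistency theorem for the soft-margin algorithm over general families, and we allow the density to vanish. It is enough that $m\gamma$ dominates both $\ln m$ and the metric entropy of the family at scales of order $\gamma$. Alternatively, however large the family is, it is enough that $m\gamma^d\to\infty$. Together with matching negative results, this identifies the \emph{critical margin} of three kinds of separators:
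\begin{center}
\begin{tabular}{l@{\qquad}l}
homogeneous hyperplanes & $\ln m/m$,\\
graphs of smoothness $\alpha\ge1$ & $m^{-\alpha/(\alpha+d-1)}$,\\
all balanced cuts & $m^{-1/d}$.
\end{tabular}
\end{center}
A vanishing margin gives consistency if and only if its ratio to the critical margin tends to infinity. The first line is the optimal form of the theorem of \cite{BLPS}, and the other two answer the question asked there. For the nonlinear families, the failure at the critical margin cannot be repaired by any way of breaking ties. The \emph{hard-margin} algorithm, which seeks the widest empty strip, fails for them as well.

Section~\ref{sec:prelim} sets up the problem for general separators. Section~\ref{sec:upper} proves the consistency theorem, and Section~\ref{sec:lower} proves the negative results. We end with some questions that remain.

\section{Preliminaries}\label{sec:prelim}

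Fix $d\ge2$. As in \cite{BLPS}, the data lie in the unit ball of $\R^d$. We write $\Omega$ for the open ball, and $\cF_d$ for the set of probability densities on $\Omega$ that extend continuously to its closure. For $f\in\cF_d$, let $\mu$ be the corresponding distribution and let $\Omega_+=\{x\in\Omega:f(x)>0\}$. The sample $S$ consists of the first $m$ terms of an i.i.d.\ sequence drawn from $\mu$. We write $\vol$ for Lebesgue measure, $\Haus$ for $(d-1)$-dimensional Hausdorff measure, and $x=(x',x_d)$ with $x'\in\R^{d-1}$. Cubes are closed and axis-parallel.

To measure rough boundaries we use functions of bounded variation \cite[Chapter~3]{AFP}. If the indicator $\one_E$ has locally bounded variation in an open subset of $\Omega$, we denote its variation measure there by $P_E$. When $E$ has a Lipschitz boundary, $P_E$ is surface measure on that boundary. We say that $E$ has \emph{finite perimeter} if $P_E(\Omega)<\infty$. The total variation of a Lipschitz function $v$ is $\int\|\nabla v\|$. Two standard facts will be used repeatedly.
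\begin{itemize}
\item \emph{Compactness.} On a cube or a ball, a sequence that is bounded in $L^1$ and in total variation has an $L^1$-convergent subsequence.
\item \emph{Lower semicontinuity.} On an open set, the total variation weighted by a nonnegative continuous function is lower semicontinuous under local $L^1$ convergence.
\end{itemize}

\begin{definition}
A \emph{separator} is a Borel set $E\subset\Omega$ other than $\emptyset$ and $\Omega$. Its \emph{boundary} is $\Gamma(E)=\partial E\cap\Omega$. Its \emph{$\gamma$-strip} and its \emph{density} are
\[
h(E,\gamma)=\{x\in\Omega:\dist(x,\Gamma(E))\le\gamma\},\qquad
\fb(E)=\int_{\Omega_+}f\,dP_E ,
\]
with $\fb(E)=\infty$ if $\one_E$ does not have locally bounded variation in $\Omega_+$. We compare Borel sets by
\[
D_\mu(E,F)=\min\{\mu(E\Delta F),\ \mu((\Omega\setminus E)\Delta F)\}.
\]
\end{definition}

The formula for $\fb$ makes sense for all Borel sets, and sets at $D_\mu$-distance zero have the same density.

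\begin{definition}
Let $\cC$ be a family of separators.
\begin{enumerate}
\item $\cC$ is \emph{closed} if, for every $f\in\cF_d$, each $D_\mu$-limit of members of $\cC$ is at distance zero from a member of $\cC$.
\item A separator $E$ of finite perimeter is \emph{regular} if $\overline{\Gamma(E)}$ is a Lipschitz image of a bounded subset of $\R^{d-1}$ and $P_E$ is the restriction of $\Haus$ to $\overline{\Gamma(E)}$.
\item A density $f\in\cF_d$ is \emph{admissible} for $\cC$ if $\kappa:=\inf_{E\in\cC}\fb(E)$ is a limit of densities of regular members of $\cC$. A \emph{minimizer} is a member of $\cC$ of density $\kappa$.
\end{enumerate}
\end{definition}

\begin{definition}
Given a margin $\gamma=\gamma(m)>0$, the \emph{soft-margin algorithm} $H_\gamma$ outputs a member of $\cC$ that minimizes
\[
N(E)=|S\cap h(E,\gamma)|.
\]
It is \emph{consistent} for $\cC$ if, for every admissible $f$ and every way of breaking ties, the $D_\mu$-distance from $H_\gamma(S)$ to the set of minimizers tends to zero in probability.
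\end{definition}

Ties are also broken arbitrarily in \cite{BLPS}. That paper asks for convergence only when the minimizer is unique, and our characterization of the consistent margins holds under either convention.

We pay special attention to three families, each with its critical margin $r(m)$.
\begin{enumerate}
\item $\cL$ consists of the half-balls $\{x\in\Omega:\mathbf w^Tx\ge0\}$ with $\|\mathbf w\|=1$. Here the strips, the densities and the algorithm are exactly those of \cite{BLPS}. We set $r(m)=\ln m/m$.
\item For $\alpha\ge1$, $\cG_\alpha$ consists of the sets $E_g=\{x\in\Omega:x_d\ge g(x')\}$, where $g:[-1,1]^{d-1}\to[-\frac12,\frac12]$ is $1$-Lipschitz and $\alpha$-smooth. With $k=\lceil\alpha\rceil-1$, \emph{$\alpha$-smooth} means that the partial derivatives of order at most $k$ are bounded by $1$, and those of order $k$ are $(\alpha-k)$-H\"older with constant $1$. We set $r(m)=m^{-\alpha/(\alpha+d-1)}$.
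\item For a fixed $\beta\in(0,\frac12)$, $\cB$ consists of all Borel sets $E\subset\Omega$ with $\beta\le\vol(E)/\vol(\Omega)\le1-\beta$. We set $r(m)=m^{-1/d}$.
\end{enumerate}
All three contain $E_0=\{x\in\Omega:x_d\ge0\}$. In each, both sides of every member have volume bounded below by a positive constant.

\begin{lemma}\label{lem:examples}
The three families are closed. Every $f\in\cF_d$ is admissible for $\cL$ and for $\cG_\alpha$. A density $f\in\cF_d$ is admissible for $\cB$ if it is bounded away from zero, or is Lipschitz, or has a minimizer of finite perimeter.
\end{lemma}

\begin{proof}
Any sequence in $\cL$ or $\cG_\alpha$ has a subsequence that converges in volume to a member, by compactness of the sphere or by the Arzel\`a--Ascoli theorem. So these families are closed. The family $\cB$ is invariant under complements, so consider $E_i\in\cB$ with $\mu(E_i\Delta F)\to0$. Then $\vol(E_i\cap\Omega_+)\to\vol(F\cap\Omega_+)$, and along a subsequence $\vol(E_i\setminus\Omega_+)$ converges. Adding to $F\cap\Omega_+$ a subset of $\Omega\setminus\Omega_+$ with this limiting volume gives a member of $\cB$ at distance zero from $F$.

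Half-balls are regular. For $E_g$ we only need to check that the graph of $g$ meets $\partial\Omega$ in an $\Haus$-null set. The function $\|y\|^2+g(y)^2$ is less than $1$ for $\|y\|\le\frac12$, and increases strictly along rays for $\|y\|>\frac12$. Hence it equals $1$ at most once on each ray, which suffices.

Now let $E\in\cB$ have finite perimeter. Add a small ball around a point where $E$ has Lebesgue density $0$, and remove one around a point of density $1$. With suitable radii we get a set $E'$ whose volume fraction lies strictly between $\beta$ and $1-\beta$, and such that $\fb(E')$ exceeds $\fb(E)$ by as little as we wish. Both $E'$ and its complement contain a ball. For such a set, Modica \cite[Lemma~1]{Mod} provides bounded open sets $U_i\subset\R^d$ with smooth boundary such that
\[
\vol((U_i\cap\Omega)\Delta E')\to0,\qquad P_{U_i}(\Omega)\to P_{E'}(\Omega),\qquad \Haus(\partial U_i\cap\partial\Omega)=0 .
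\]
For large $i$ the sets $U_i\cap\Omega$ are regular members of $\cB$. Lower semicontinuity for the two weights $f$ and $\sup f-f$ gives $\fb(U_i\cap\Omega)\to\fb(E')$.

It therefore suffices that $\kappa$ be approached by members of finite perimeter. This is immediate in the first and third cases. Suppose $f$ is Lipschitz, and let $E\in\cB$ have $\fb(E)<\infty$. By the coarea formula $\int_0^\infty P_{\{f>t\}}(\Omega)\,dt<\infty$, so $tP_{\{f>t\}}(\Omega)\to0$ along some sequence $t\to0$. For each such $t$, replace $E$ inside $\{f\le t\}$ by a half-space chosen to preserve the volume. The resulting set has finite perimeter, and its density is at most $\fb(E)+2tP_{\{f>t\}}(\Omega)+O(t)$. \qed
\end{proof}

\section{Learning General Separators}\label{sec:upper}

To measure the size of a family, we compare two separators by the Hausdorff distance between the compact sets $\Gamma(E)\cup\partial\Omega$ and $\Gamma(F)\cup\partial\Omega$. Let $\cN(\cC,t)$ be the least size of a subfamily of $\cC$ that comes within distance $t$ of every member.

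\begin{theorem}\label{thm:main}
Let $\cC$ be a closed family, let $f$ be admissible for $\cC$, and let $\gamma(m)\to0$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\ln m+\ln\cN(\cC,\epsilon\gamma)=o(m\gamma)$ for every $\epsilon>0$;
\item[(b)] $m\gamma^d\to\infty$.
\end{enumerate}
Then minimizers exist. Almost surely, however ties are broken, the $D_\mu$-distance from $H_\gamma(S)$ to the set of minimizers tends to zero, and $N(H_\gamma(S))/(2m\gamma)\to\kappa$.
\end{theorem}

The proof rests on four lemmas. The first bounds the strip of a regular separator. The other three show that a separator with a small count is close to a function of small total variation.

\begin{lemma}\label{lem:regular}
If $E$ is regular, then $\limsup_{\gamma\to0}\mu(h(E,\gamma))/(2\gamma)\le\fb(E)$.
\end{lemma}

\begin{proof}
If a compact set $G$ is a Lipschitz image of a bounded subset of $\R^{d-1}$, then the volume of its $\gamma$-neighbourhood, divided by $2\gamma$, tends to $\Haus(G)$ \cite[Theorem~3.2.39]{Fed}. Cut $\overline{\Gamma(E)}$ into compact pieces $G_j$ by a grid whose hyperplanes meet it in $\Haus$-null sets. The neighbourhoods of the pieces cover the strip. Hence the upper limit is at most $\sum_j\Haus(G_j)\max_{G_j}f$, and this sum tends to $\fb(E)$ as the mesh tends to zero. \qed
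\end{proof}

Following \cite{CLL,BS}, we smooth a separator by a truncated distance function:
\[
u_{E,t}(x)=\frac12\pm\frac{\min\{\dist(x,\Gamma(E)),t\}}{2t},
\]
with the plus sign on $E$ and the minus sign on $\Omega\setminus E$. Every segment joining the two sides meets $\Gamma(E)$, so $u_{E,t}$ is $1/(2t)$-Lipschitz. Outside $h(E,t)$ it is locally constant and equals $\one_E$, and everywhere $|u_{E,t}-\one_E|\le\frac12$.

In the next two subsections, $Q\subset\Omega$ is a fixed cube on which $f\ge a>0$, and $N_Q(E)=|S\cap Q\cap h(E,\gamma)|$. We show that either hypothesis of the theorem implies the following.

\medskip\noindent
\textbf{Smoothing property.} \emph{Let $0<\epsilon\le\frac14$. Almost surely there is a sequence $\zeta_m\to0$ such that, for all large $m$ and every $E\in\cC$, some Lipschitz function $v$ on $Q$ satisfies}
\begin{equation}\label{eq:smooth}
(1-3\epsilon)\,a\int_Q\|\nabla v\|\le\frac{N_Q(E)}{2m\gamma}+\epsilon,
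\qquad
\int_Q|v-\one_E|\le\frac{N_Q(E)}{am}+\zeta_m .
\end{equation}

\subsection{Families with Small Covers}

\begin{lemma}\label{lem:cover}
If $\gamma\to0$ and (a) holds, then the smoothing property holds.
\end{lemma}

\begin{proof}
Take an $\epsilon\gamma$-cover $\{E_j\}$ of least size, and put $A_j=Q\cap h(E_j,(1-\epsilon)\gamma)$. Once $\gamma<\dist(Q,\partial\Omega)$, each $E\in\cC$ has an index $j$ with
\[
Q\cap h(E,(1-2\epsilon)\gamma)\subseteq A_j\subseteq Q\cap h(E,\gamma).
\]
A binomial variable $X$ satisfies $\mathbb Ee^{-\epsilon X}\le e^{-\epsilon(1-\epsilon)\mathbb EX}$. By Markov's inequality,
\[
\Pr\big[\,|S\cap A_j|\le(1-\epsilon)m\mu(A_j)-\epsilon m\gamma\,\big]\le e^{-\epsilon^2m\gamma}.
\]
By (a), these bounds are summable over $j$ and $m$. So almost surely, for all large $m$ and all $E\in\cC$,
\[
(1-\epsilon)\,am\,\vol\big(Q\cap h(E,(1-2\epsilon)\gamma)\big)\le N_Q(E)+\epsilon m\gamma .
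\]
Thus $v=u_{E,(1-2\epsilon)\gamma}$ satisfies (\ref{eq:smooth}) with $\zeta_m=\gamma/a$. \qed
\end{proof}

\subsection{Arbitrary Families}

Under (b) alone, the sample may leave many holes of radius larger than $\gamma$, and a separator can place pieces of its boundary in them at no cost. So we cannot bound the volume of a strip by its count. Instead we delete the connected pieces of the strip that contain too few points, and show that this changes the separator very little.

Let $0<\epsilon\le\frac12$ and let $\ell$ be the side of $Q$. Divide $Q$ into $n^d$ closed cubic \emph{cells} of side $s=\ell/n$, where $n=\lceil\sqrt d\,\ell/(\epsilon\gamma)\rceil$. Each cell has diameter at most $\epsilon\gamma$. A \emph{cluster} is a nonempty connected union of cells. A cluster $T$ is \emph{sparse} if
\[
|S\cap T|<(1-\epsilon)\,am\vol(T).
\]
For a cell $z$, let $k(z)$ be the largest number of cells in a sparse cluster that contains $z$, or $0$ if there is none. Put
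\[
W=n^{-d}\sum_z k(z)^d .
\]
This number depends on the sample, but not on any separator.

\begin{lemma}\label{lem:delete}
For every sample and every separator $E$ there is a Lipschitz function $v$ on $Q$ with
\[
(1-\epsilon)^2a\int_Q\|\nabla v\|\le\frac{N_Q(E)}{2m\gamma},
\qquad
\int_Q|v-\one_E|\le\frac{N_Q(E)}{am}+W\vol(Q).
\]
\end{lemma}

\begin{proof}
Let $t=(1-\epsilon)\gamma$ and $u=u_{E,t}$. The union of the cells that meet $h(E,t)$ is contained in $h(E,\gamma)$. Let $T_1,T_2,\dots$ be its connected components, and let $k_j$ be the number of cells in $T_j$. The $T_j$ are disjoint compact sets, and on the rest of $Q$ we have $\nabla u=0$ and $u=\one_E$. By the definitions,
\begin{equation}\label{eq:volumes}
\sum_{T_j\text{ not sparse}}\vol(T_j)\le\frac{N_Q(E)}{(1-\epsilon)am},
\qquad
\sum_{T_j\text{ sparse}}k_j^{d+1}s^d\le W\vol(Q).
\end{equation}

Consider the vector field $\one_{T_j}\nabla u$ in the interior of $Q$. Near a point of $T_j$ it equals $\nabla u$, and near any other point it vanishes. So it is locally a gradient. Since $Q$ is convex, it is the gradient of a function $u_j$ on $Q$. This function is $1/(2t)$-Lipschitz, and is determined up to an additive constant.

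We choose the constant as follows. If $k_j<n$, enclose $T_j$ in a cube $R_j\subset Q$ of side $k_js$. Since $d\ge2$, the set $\operatorname{int}(Q)\setminus R_j$ is connected. Hence $u_j$ is constant on it, and we make that constant zero. If $k_j\ge n$, we let $R_j=Q$ and make $u_j$ vanish at some point. In both cases $u_j$ vanishes outside $R_j$ and at some point of $R_j$, and $R_j$ has side at most $k_js$. Therefore
\begin{equation}\label{eq:piece}
\int_Q|u_j|\le\frac{\sqrt d\,k_js}{2t}\,(k_js)^d\le\frac12\,k_j^{d+1}s^d .
\end{equation}

Define $v=u-\sum_{T_j\text{ sparse}}u_j$. Its gradient has norm at most $1/(2t)$, and vanishes almost everywhere outside the components that are not sparse. So (\ref{eq:volumes}) gives the first inequality. For the second, (\ref{eq:volumes}) and (\ref{eq:piece}) give $\int_Q|v-u|\le\frac12W\vol(Q)$, while
\[
\int_Q|u-\one_E|\le\frac12\sum_j\vol(T_j)\le\frac{N_Q(E)}{am}+\frac12W\vol(Q).
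\]
Adding the two bounds completes the proof. \qed
\end{proof}

We bound $W$ by counting clusters, as in the Peierls argument of percolation theory. Since $W$ is an average over cells, the bound does not require every cell to be well sampled. This is why no logarithm appears in (b).

\begin{lemma}\label{lem:W}
There are constants $\theta_0,C_0$, depending only on $d$, with the following property. Let $\theta_m=\epsilon^2ams^d/2$, and suppose that $\theta_m\ge\theta\ge\theta_0$ for all large $m$. Then almost surely $\limsup_m W\le C_0e^{-\theta}$.
\end{lemma}

\begin{proof}
Each cell touches fewer than $3^d$ others. A cluster of $k$ cells can be traversed, starting from any of its cells, by a walk of $2(k-1)$ steps. So at most $9^{dk}$ such clusters contain a given cell. By the Chernoff bound, each is sparse with probability at most $e^{-k\theta_m}$.

Let $\theta_0=d\ln9+3$ and $q=9^de^{-\theta_m}$. For large $m$ we have $q\le e^{-3}$, and
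\[
\mathbb EW\le\sum_{k\ge1}k^dq^k\le C_0e^{-\theta},
\qquad\text{where } C_0=9^d\sum_{k\ge1}k^de^{-3(k-1)} .
\]
The number of cells is $n^d=\epsilon^2a\vol(Q)\,m/(2\theta_m)\le m$. Hence
\begin{equation}\label{eq:big}
\Pr[\text{some sparse cluster has at least $k$ cells}]\le2mq^k .
\end{equation}

If $q\le m^{-3}$, then (\ref{eq:big}) shows that $W=0$ with probability at least $1-2m^{-2}$. Otherwise $\theta_m=O(\ln m)$, so $n^d\ge cm/\ln m$ for a constant $c>0$. In that case define $W'$ like $W$, but using only clusters of fewer than $\ln m$ cells. Then $W'\le W$, and by (\ref{eq:big}) equality holds with probability at least $1-2m^{-2}$. Moving one sample point changes $O((\ln m)^d)$ of the terms in the sum defining $W'$, each by at most $(\ln m)^d$. So it changes $W'$ by $O((\ln m)^{2d+1}/m)$. McDiarmid's bounded differences inequality \cite{McD} gives, for each $\delta>0$,
\[
\Pr[W'>\mathbb EW'+\delta]\le\exp\big(-c'\delta^2m/(\ln m)^{4d+2}\big),
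\]
with a constant $c'>0$. Thus $\Pr[W>C_0e^{-\theta}+\delta]$ is summable in $m$, and the Borel--Cantelli lemma applies. \qed
\end{proof}

\subsection{Consistency}

\begin{proof}[of Theorem~\ref{thm:main}]
Under (a), the smoothing property is Lemma~\ref{lem:cover}. Under (b), we have $s/\gamma\to\epsilon/\sqrt d$, so $\theta_m\to\infty$. Then $W\to0$ almost surely by Lemma~\ref{lem:W}, and the property follows from Lemma~\ref{lem:delete}.

Both hypotheses imply $m\gamma/\ln m\to\infty$. For a fixed regular $E$, Lemma~\ref{lem:regular}, the Chernoff bound and the Borel--Cantelli lemma give $\limsup N(E)/(2m\gamma)\le\fb(E)$ almost surely. Apply this to a sequence of regular members whose densities tend to $\kappa$. It follows that, almost surely,
\begin{equation}\label{eq:limsup}
\limsup_{m\to\infty}\ \min_{E\in\cC}\frac{N(E)}{2m\gamma}\le\kappa .
\end{equation}

Call a cube \emph{rational} if it is contained in $\Omega_+$ and has rational vertices, and put $a_Q=\min_Qf$. Fix a sample sequence for which (\ref{eq:limsup}) holds, and for which the smoothing property holds for all rational $\epsilon$ and all rational $Q$ with $a=a_Q$. Almost every sequence qualifies. Let $F_m$ be any outputs of the algorithm, and consider any subsequence.

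On a rational cube $Q$, the functions $v$ that (\ref{eq:smooth}) attaches to $F_m$ have bounded total variation, by (\ref{eq:limsup}). They also satisfy $\int_Q|v-\one_{F_m}|\to0$, because $N(F_m)/m=O(\gamma)$. By compactness and a diagonal argument, there is a further subsequence along which $\one_{F_m}$ converges in $L^1$ on every rational cube. The limit is the indicator of a Borel set $F$. The rational cubes cover $\Omega_+$, which carries $\mu$, so $\mu(F_m\Delta F)\to0$. From now on, limits are taken along this subsequence.

Using lower semicontinuity in (\ref{eq:smooth}), and then letting $\epsilon\to0$, we get
\[
a_Q\,P_F(\operatorname{int}Q)\le\liminf\frac{N_Q(F_m)}{2m\gamma}.
\]
In particular $\one_F$ has locally bounded variation in $\Omega_+$. For any finite collection of disjoint rational cubes, summing gives
\begin{equation}\label{eq:sum}
\sum_Q a_Q\,P_F(\operatorname{int}Q)\le\liminf\frac{N(F_m)}{2m\gamma}.
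\end{equation}

The supremum of the left side is $\fb(F)$. To see this, take a compact set $G\subset\Omega_+$ and a fine grid whose hyperplanes are $P_F$-null. Inside the interior of each grid cube that meets $G$, choose a rational cube that carries nearly all of its $P_F$-measure. By uniform continuity of $f$, the resulting sum is at least $\int_Gf\,dP_F$ minus an arbitrarily small error. Now let $G$ increase to $\Omega_+$.

Hence (\ref{eq:sum}) and (\ref{eq:limsup}) give
\[
\fb(F)\le\liminf\frac{N(F_m)}{2m\gamma}\le\limsup\frac{N(F_m)}{2m\gamma}\le\kappa .
\]
Since $\cC$ is closed, $F$ is at distance zero from a member of $\cC$. So $\fb(F)\ge\kappa$, equality holds throughout, and that member is a minimizer. Every subsequence thus has a further subsequence along which both conclusions hold, and the theorem follows. \qed
\end{proof}

\begin{corollary}\label{cor:upper}
Let $\cC$ be $\cL$, $\cG_\alpha$ or $\cB$. If $\gamma\to0$ and $\gamma=\omega(r(m))$, then the conclusions of Theorem~\ref{thm:main} hold for every admissible $f$. The conditions $\gamma\to0$ and $\gamma=\omega(\ln m/m)$ also suffice for any closed family whose $t$-strips have VC-dimension bounded uniformly in $t$.
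\end{corollary}

\begin{proof}
For $\cB$ the assumption is (b). For $\cG_\alpha$, the distance between $E_g$ and $E_{\tilde g}$ is at most $\|g-\tilde g\|_\infty$. Indeed, the vertical segment from a point of $\Gamma(E_g)$ to the graph of $\tilde g$ either ends in $\Gamma(E_{\tilde g})$ or meets $\partial\Omega$. By the Kolmogorov--Tikhomirov bound \cite[Theorem~2.7.1]{VW}, the $\alpha$-smooth functions on a fixed cube in $\R^{d-1}$ have a uniform $t$-cover of size $\exp(O(t^{-(d-1)/\alpha}))$. So (a) follows from $m\gamma^{1+(d-1)/\alpha}\to\infty$.

Finally, suppose the $t$-strips have VC-dimension at most $V$, as they do for $\cL$. For $t\le1$, take a $t$-net of $\Omega$ with at most $(3/t)^d$ points. Two separators whose $t$-strips contain the same net points are at distance at most $2t$. By Sauer's lemma $\cN(\cC,2t)\le((3/t)^d+1)^V$, and (a) follows from $m\gamma/\ln m\to\infty$. \qed
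\end{proof}

For hyperplanes this contains the theorem of \cite{BLPS}. Every limit point of the output weight vectors defines a half-ball at $D_\mu$-distance zero from a minimizer, so it is itself optimal. If the optimal vector $\mathbf w^*$ is unique up to sign, the outputs $\mathbf w_m$ therefore satisfy $|\mathbf w_m^T\mathbf w^*|\to1$ almost surely.

\section{The Impossibility of Narrower Margins}\label{sec:lower}

\subsection{The Soft-Margin Algorithm}

A single density shows that Corollary~\ref{cor:upper} is optimal for all three families. Let
\[
f_0(x)=b\,|x_d|,
\]
where $b$ is the normalizing constant. It is Lipschitz, and hence admissible. A set has density zero under $f_0$ only if its indicator is almost everywhere constant on each open half-ball. So in each of our families $E_0$ is the unique minimizer, up to $D_\mu$-distance zero.

\begin{theorem}\label{thm:exact}
Let $\cC$ be $\cL$, $\cG_\alpha$ or $\cB$, and let $\gamma(m)\to0$. Then $H_\gamma$ is consistent for $\cC$ if and only if $\gamma=\omega(r(m))$. If this condition fails, consistency already fails for $f_0$.
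\end{theorem}

For the nonlinear families we need a smooth surface that avoids the whole sample. We first build a discrete surface, adapting to our dependent setting the Lipschitz percolation argument of Dirr, Dondl, Grimmett, Holroyd and Scheutzow \cite{DDGHS}. As in \cite{DDS}, the discrete surface then serves as the skeleton of a continuous one.

\begin{lemma}\label{lem:surface}
Let $\alpha\ge1$, $K\ge1$ and $\gamma=Km^{-\alpha/(\alpha+d-1)}$. There is $\eta=\eta(d,\alpha,K)>0$ with the following property. Suppose that $0<\tau\le\frac14$ and that $f\le\eta$ on the slab $\{x\in\Omega:\tau\le x_d\le2\tau\}$. Then almost surely, for all large $m$, there is $E_g\in\cG_\alpha$ with $\tau\le g\le2\tau$ and $S\cap h(E_g,\gamma)=\emptyset$.
\end{lemma}

\begin{proof}
Let $\lambda=\Lambda\gamma^{1/\alpha}$, where $\Lambda=\Lambda(d,\alpha)\ge1$ is fixed at the end of the proof. Let $I=\{z\in\Z^{d-1}:\|z\|_\infty\le1/\lambda+1\}$. For large $m$ we have $\gamma\le\lambda$ and $|I|\le m$. To each \emph{site} $(z,j)\in I\times\Z$ attach the box
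\[
B(z,j)=\big(\lambda z+[-2\lambda,2\lambda]^{d-1}\big)\times\big(\tfrac32\tau+\gamma j+[-2\gamma,2\gamma]\big).
\]
Call the site \emph{blocked} if the part of its box inside the slab contains a sample point. The expected number of points in that part is at most
\[
m\eta(4\lambda)^{d-1}4\gamma\le p:=4^d\Lambda^{d-1}K^d\eta .
\]
Choose $\eta$ so that $3^{d-1}p^{1/(2\cdot9^d)}\le e^{-3}$. Each box meets at most $9^d$ boxes, counting itself. So among any $k$ sites there are at least $k/9^d$ with disjoint boxes. Disjoint boxes must be hit by distinct sample points. By a union bound over the choice of these points, any $k$ given sites are all blocked with probability at most $p^{k/9^d}$.

Consider paths of distinct sites that start at height $j=0$ and use two kinds of steps:
\begin{itemize}
\item from a blocked site $(z,j)$ up to $(z,j+1)$;
\item from any site $(z,j)$ down to $(\tilde z,j-1)$, where $\|z-\tilde z\|_\infty=1$.
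\end{itemize}
By erasing loops, we see that allowing repeated sites would not change which sites are reachable. Let $J(z)\ge0$ be the largest $j$ for which $(z,j)$ is reachable. It is finite, since only finitely many sites are blocked. The first kind of step shows that $(z,J(z))$ is not blocked. The second shows that $|J(z)-J(\tilde z)|\le1$ whenever $\|z-\tilde z\|_\infty\le1$.

There are at most $3^{(d-1)k}$ candidate paths of $k$ steps from each starting site. If a path ends at height at least $\ln m$, then $k\ge\ln m$, and at least $k/2$ of its steps go up from distinct blocked sites. Hence
\[
\Pr\big[\max_zJ(z)\ge\ln m\big]\le m\sum_{k\ge\ln m}e^{-3k}\le2m^{-2}.
\]
So almost surely $J<\ln m$ for all large $m$. Since $\gamma\ln m\to0$, the boxes $B(z,J(z))$ then lie between the heights $\tau$ and $2\tau$. They therefore contain no sample points.

Fix a smooth $\psi\ge0$, supported in $(-1,1)^{d-1}$, whose integer translates sum to $1$. For $y\in[-1,1]^{d-1}$ define
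\[
g(y)=\tfrac32\tau+\gamma\sum_{z\in I}J(z)\,\psi(y/\lambda-z).
\]
Then $\tau\le g\le2\tau$. Given $y$, choose $z_0$ with $\|y/\lambda-z_0\|_\infty<1$. Every $z$ that contributes to the sum near $y$ has $\|z-z_0\|_\infty\le1$, and so $|J(z)-J(z_0)|\le1$. Thus $g(y)$ is within $\gamma$ of $\frac32\tau+\gamma J(z_0)$, and the closed $\gamma$-ball around $(y,g(y))$ lies in $B(z_0,J(z_0))$. This shows that the strip is empty.

It remains to check smoothness. Subtracting $J(z_0)$ from all the coefficients does not change the derivatives of $g$. So the derivatives of order $i\ge1$ are bounded by $C_i\gamma\lambda^{-i}$, where $C_i$ depends only on $i$ and $d$. For $1\le i\le\alpha$ this is at most $C_i/\Lambda$. If $\alpha>1$ and $k=\lceil\alpha\rceil-1$, the bounds for $i=k$ and $i=k+1$ show that a derivative of order $k$ changes between $y$ and $\tilde y$ by at most
\[
C\gamma\lambda^{-k}\min\{1,\|y-\tilde y\|/\lambda\}\le C\Lambda^{-\alpha}\|y-\tilde y\|^{\alpha-k},
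\]
with $C=C(d,\alpha)$. A large enough $\Lambda$ therefore ensures $E_g\in\cG_\alpha$. \qed
\end{proof}

For $\cB$ we use this lemma with $\alpha=1$. The critical margins of $\cB$ and $\cG_1$ agree, and $E_g\in\cB$ once $\tau$ is small enough in terms of $\beta$ and $d$.

\begin{proof}[of Theorem~\ref{thm:exact}]
Sufficiency is Corollary~\ref{cor:upper}. For necessity, suppose that $\gamma(m)\le\gamma':=Kr(m)$ for some $K\ge1$ and infinitely many $m$, and draw the sample from $f_0$. Any member of $\cC$ with an empty strip is a possible output. So it suffices to find, with probability tending to one, a member that has an empty $\gamma'$-strip and whose distance from $E_0$ is bounded below.

For $\cG_\alpha$ and $\cB$, take $\tau$ small, with $2b\tau\le\eta$, and apply Lemma~\ref{lem:surface}. The resulting separator has $D_\mu(E_g,E_0)\ge\mu(\{0<x_d<\tau\})>0$.

For $\cL$, fix a small $\tau\le\frac14$ and let $n=\lfloor\sqrt m\rfloor$. Consider the weight vectors
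\[
\mathbf w_j=(0,\dots,0,-\sin\phi_j,\cos\phi_j),\qquad \phi_j=\tau+j\tau/n,\quad 1\le j\le n .
\]
Their half-balls are at distance bounded below from $E_0$. Let $\rho=m^{-2/5}$ and $V=\{x\in\Omega:x_{d-1}^2+x_d^2\le\rho^2\}$. Since $\mu(V)=O(\rho^3)=o(1/m)$, the sample misses $V$ with probability tending to one. Put
\[
A_j=\{x\in\Omega\setminus V:|\mathbf w_j^Tx|\le\gamma'\}.
\]
For $x\in A_j$, the polar angle of $(x_{d-1},x_d)$ is within $\arcsin(\gamma'/\rho)=o(1/n)$ of $\phi_j$ modulo $\pi$. So the $A_j$ are disjoint for large $m$.

For large $m$ we also have $|x_d|\le3\tau$ on $A_j$, and $\vol(A_j)\le2^d\gamma'$. Hence $\mu(A_j)\le3b\tau2^d\gamma'\le\ln m/(4m)$, provided $\tau$ was chosen small enough. Let $X$ be the number of sets $A_j$ that the sample misses. Then
\[
\mathbb EX\ge n\Big(1-\frac{\ln m}{4m}\Big)^m=(1+o(1))\,m^{1/4}.
\]
The events of missing two disjoint sets are negatively correlated, since $1-p-p'\le(1-p)(1-p')$. So $\operatorname{Var}X\le\mathbb EX$, and $\Pr[X=0]\to0$ by Chebyshev's inequality. \qed
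\end{proof}

\subsection{The Hard-Margin Algorithm}

The proof above uses the freedom to break ties. For the nonlinear families we now show that the failure does not depend on this freedom.

\begin{theorem}\label{thm:hard}
Let $\cC$ be $\cG_\alpha$ or $\cB$, and let $K\ge1$. There are $\delta>0$ and $f\in\cF_d$, bounded away from zero, such that almost surely, for all large $m$:
\begin{enumerate}
\item[(i)] some member of $\cC$ has an empty $Kr(m)$-strip;
\item[(ii)] every member of $\cC$ with an empty $(r(m)/K)$-strip is at $D_\mu$-distance at least $\delta$ from all minimizers.
\end{enumerate}
\end{theorem}

Thus, when $r(m)/K\le\gamma\le Kr(m)$, \emph{every} possible output of $H_\gamma$ is far from optimal. The theorem also applies to the hard-margin algorithm, which maximizes $\dist(S,\Gamma(E))$ over $\cC$. By (i), a separator that achieves even a $K^{-2}$ fraction of the best margin falls under (ii). So the hard-margin algorithm is inconsistent for $\cG_\alpha$ and $\cB$, and so is every constant-factor approximation to it.

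\begin{proof}
The idea is to join the two half-balls by a thin neck of high density. Cutting the neck adds little to the density of a separator, but an empty strip cannot pass through it.

\emph{The density.} Let $\eta$ be given by Lemma~\ref{lem:surface}, and take $\tau$ small, with $2b\tau\le\eta/2$. Let $a$ be a large constant, specified below, that depends only on $d$, $\alpha$ and $K$. For $0<\rho<\rho_0<\tau/4$, let $U_+$ and $U_-$ be the open balls of radius $\rho_0$ centred at $(0,\pm\tau/2)$, and let
\[
U=U_+\cup U_-\cup\{x:\|x'\|<\rho,\ |x_d|<\tau/2\}.
\]
This set is open and connected. Define
\[
\varphi(x)=\max\{0,1-\dist(x,U)/\rho\},\qquad f=\frac{f_0+\rho+2a\varphi}{Z},
\]
where $Z$ normalizes $f$. Fix $\rho_0\le\eta/2$ so small that $1\le Z\le2$ for all $\rho<\rho_0$. Then $f\ge f_0/2$ everywhere, $f\ge a$ on $U$, and $f\le\eta$ on the slab $\{\tau\le x_d\le2\tau\}$. Lemma~\ref{lem:surface} gives (i).

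\emph{The minimizers.} Say that $F$ \emph{splits} a set $A$ if $0<\vol(F\cap A)<\vol(A)$. Let $c_0$ be the infimum of $\overline{f_0}(F)$ over the members of $\cC$ that do not split $U_+\cup U_-$. It does not depend on $\rho$, and we claim that it is positive. Otherwise, by compactness and lower semicontinuity, a sequence of such members would converge in volume to a set whose indicator is constant on each half-ball. The two constants would agree, because the limit does not split $U_+\cup U_-$. This contradicts the lower bound on the volume of both sides.

The support of $\varphi$ meets $\{x_d=0\}$ in a disc of radius $2\rho$, so $\fb(E_0)=O(\rho+a\rho^{d-1})$. Fix $\rho$ so that $\fb(E_0)<c_0/2$. Since $f\ge f_0/2$, every minimizer $F$ for $f$ splits $U$.

For such an $F$, slide a small cube inside $U$ from a Lebesgue density point of $F$ to a density point of its complement. At some position, $F$ occupies exactly half of the cube. Since $f$ is bounded away from zero, the minimizers have uniformly bounded perimeter. By compactness, lower semicontinuity and closedness of $\cC$, they form a $D_\mu$-compact set. Hence there are finitely many cubes $Q_1,\dots,Q_L\subset U$ such that each minimizer occupies a fraction in $(\frac13,\frac23)$ of at least one of them.

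Put $\gamma=r(m)/K$. Statement (ii), with $\delta=a\min_i\vol(Q_i)/12$, now follows from this claim:

\smallskip\noindent
\emph{For each fixed cube $Q\subset U$, almost surely for all large $m$, no member of $\cC$ with an empty $\gamma$-strip occupies a fraction in $[\frac14,\frac34]$ of $Q$.}
\smallskip

We must prove the claim with a constant $a$ that does not depend on $Q$ or $U$.

\emph{The claim for $\cB$.} Apply Lemmas~\ref{lem:delete} and~\ref{lem:W} with $\epsilon=\frac12$. Here $\theta_m\to a/(8(2\sqrt d\,K)^d)$, whatever the size of $Q$. If $a$ is large in terms of $d$ and $K$, then almost surely $W<\frac14$ for all large $m$. When $N_Q(E)=0$, the function $v$ of Lemma~\ref{lem:delete} is constant. Therefore
\[
\min\{\vol(Q\cap E),\vol(Q\setminus E)\}\le\int_Q|v-\one_E|<\tfrac14\vol(Q).
\]

\emph{The claim for $\cG_\alpha$.} Divide $[-1,1]^{d-1}$ into cubes $R$ of a fixed side $\ell$, so small that the $2d\ell$-neighbourhood of $Q$ lies in $U$. On each $R$, the $\alpha$-smooth functions have a uniform $t$-cover whose size has logarithm at most
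\begin{equation}\label{eq:local}
C_*\,\ell^{d-1}t^{-(d-1)/\alpha}+O(\ln(1/t)),\qquad C_*=C_*(d,\alpha).
\end{equation}
Indeed, subtract the Taylor polynomial of degree $\lceil\alpha\rceil-1$ at a corner of $R$, and rescale $R$ to the unit cube. The remainder is $O(\ell^\alpha)$ times an $\alpha$-smooth function, so the Kolmogorov--Tikhomirov bound gives the first term. The polynomials have bounded coefficients, and covering them gives the second.

Take $t=\gamma/2$. For each $R$ and each function $\tilde g$ in its cover, consider the band
\[
\{x:x'\in R,\ |x_d-\tilde g(x')|\le\gamma/2\}.
\]
A band contained in $U$ has mass at least $a\ell^{d-1}\gamma$. We also have $\gamma^{-(d-1)/\alpha}\le K^dm\gamma$. So if $a\ge C_*(2K)^d$, then (\ref{eq:local}) bounds the probability that the sample misses some band contained in $U$ by
\[
\exp\big(-\tfrac12a\ell^{d-1}m\gamma+O(\ln m)\big).
\]
This is summable. Almost surely, for large $m$, every such band therefore contains a sample point.

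Suppose $E_g$ splits $Q$. Then the graph of $g$ meets $Q$ above some cube $R$. Choose $\tilde g$ in the cover within $\gamma/2$ of $g$ on $R$. Since $g$ is $1$-Lipschitz, its graph above $R$ and the band of $\tilde g$ both lie in $U$ for large $m$. The band is then contained in $h(E_g,\gamma)$, so this strip is not empty. \qed
\end{proof}

\section{Conclusions and Open Questions}

Counting sample points in a strip is a consistent way to find low-density boundaries of very general shape. The price of a richer family is a wider strip, and a vanishing margin $\omega(m^{-1/d})$ is always wide enough. For smooth graphs, the critical exponent $\alpha/(\alpha+d-1)$ is the one familiar from the estimation of sets with smooth boundaries \cite{MT}. For the nonlinear families considered here, it is essential to tolerate sample points inside the margin.

Our theorem covers every continuous density for hyperplanes and smooth graphs. For unrestricted balanced cuts it does not cover densities whose optimum cannot be approached by sets of finite perimeter. By Lemma~\ref{lem:examples}, such a density is neither Lipschitz nor bounded away from zero. Can a single algorithm handle all continuous densities in this case?

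Our results are asymptotic, and \cite{BLPS} shows, already in one dimension, that continuity alone permits no uniform rate. It would be interesting to find the optimal rates when both the density and the boundary are smooth, and to know whether the soft-margin algorithm attains them. Finally, Theorem~\ref{thm:hard} shows that the algorithm can miss the lowest-density cut when $\gamma$ is a constant multiple of the critical margin. We do not determine what it minimizes in the limit in that regime.

\end{document}
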